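# Federated PCA on the Grassmann Manifold: A Gap-Free Õ(1/t²) Rate for ADMM under Client Sub-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated PCA lets IoT devices learn a subspace of normal traffic without sharing their records. Nguyen et al. compute this subspace by consensus ADMM with client sub-sampling, and state that the best squared stationarity residual among $t$ rounds is $O(1/t)$. We prove that, from a Gaussian start and with a sufficiently large penalty, the residual of the last iterate is $\tilde O(1/t^2)$. Moreover, its reconstruction error exceeds the global minimum by only $\tilde O(1/t)$. No eigengap or similarity between clients is needed, and the dimension enters only through logarithms. With an eigengap, the iterates converge linearly to a global minimizer. One random start serves all admissible schedules at once, including adaptive ones. The gap-free exponents are optimal for this method.

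## I. Introduction

A PCA-based intrusion detector flags traffic that lies far from the principal subspace of normal data. When the data are spread over many devices, few of them are available in any one round. Nguyen et al. [1] address this setting with FedPG, an ADMM method in which each device keeps an orthonormal basis and a dual variable. Their main rate theorem [1, Theorem IV.8] states that a squared stationarity residual first falls below $\epsilon$ after $T(\epsilon)=O(1/\epsilon)$ rounds.

This is the generic rate of non-convex optimization. It also says little about the detector, because every invariant subspace of the covariance matrix is stationary, including the worst one. The obstacle to a stronger result is one of scale. A random start in dimension $d$ has overlap about $d^{-1/2}$ with each principal direction, and stale information from heterogeneous clients causes errors of much larger norm. We show that these errors also have small overlap with the directions not yet learned.

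Our contributions are as follows. Here $L$ bounds the local covariance matrices, $\Delta\ge0$ is the eigengap, and every client is active at least once in any $\tau$ consecutive rounds.

- We improve $O(1/\epsilon)$ to
$$T(\epsilon)=\tilde O\Big(\tau L\,\min\big\{\epsilon^{-1/2},\ \Delta^{-1}\log(2+L^2/\epsilon)\big\}\Big).$$
The residual stays below $\epsilon$ in later rounds.
- In the same number of rounds, the reconstruction error comes within $\sqrt\epsilon$ of its global minimum.
- The federated iterates track the centralized power flow throughout training, even if the schedule is chosen by an adversary who sees them.
- We show that the exponent $1/2$ cannot be improved for this method.

The notation $\tilde O$ hides logarithms and a fixed power of $kB/\delta$. Here $k$ is the rank, $\delta$ is the failure probability, and $B\le\tau$ bounds the activations of one client in $\tau$ rounds. Under uniform sampling, $B$ is logarithmic. The penalty must exceed $L$ by a factor of the same kind, and we do not optimize these powers. We analyze the updates used in the proofs of [1], because the server rule printed there can fail to reach consensus (Remark 1).

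Section II reviews earlier work, and Section III specifies the method. Section IV contains the analysis, and Section V concludes.

## II. Related Works

### A. ADMM-based Learning

The analysis in [1] follows Hong, Luo and Razaviyayn [2]. Wang, Liu and Zhang [3] bound the time to stationarity for a subspace-consensus method. Later work proves monotonicity of the augmented Lagrangian for personalized federated PCA [4], and stationarity for a Stiefel ADMM with partial participation [5]. General results on Riemannian ADMM [6] and on federated learning over manifolds [7] give the generic sublinear rate to stationarity. None of these gives a gap-free rate to the global optimum.

### B. Principal Component Analysis

The closest result with stale information is due to Wang, Hu and Wai [8], for an incremental aggregated gradient method. It requires $\Delta>0$. It takes $O(\tau\Delta^{-3/2}\log(1/(\Delta\epsilon)))$ iterations from a prescribed basin, and $O(\tau\Delta^{-1}\log(1/\epsilon))$ locally. We obtain the factor $\Delta^{-1}$ from a random start, and also cover $\Delta=0$. Their bounds have no factor $B$ and allow delayed replies. The analysis of block VR-PCA [9] also needs a gap and a warm start.

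Gap-free rates are classical for synchronous methods [10], [11]. A server that freezes its iterate until every client has replied can run block Krylov iteration [11], which needs fewer rounds. Our subject is ADMM, whose iterate moves in every round.

### C. Proof Techniques

The noisy power method [12] assumes that errors have small overlap with the principal subspace. We must prove such a property for errors that depend on the start. Related ways of propagating the incoherence of a Gaussian start appear in [13], [14]. Lemma 2 uses Dobrushin's overlap argument, and Lemma 6 integrates unstable coordinates backward as in the Lyapunov–Perron method.

## III. Problem Formulation

### A. Federated Principal Component Analysis

Client $i\in\{1,\dots,N\}$ holds the Gram matrix $A_i\succeq0$ of its $d$-dimensional data. Write $\operatorname{avg}_i$ for $\frac1N\sum_i$. Let $A=\operatorname{avg}_iA_i$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix $1\le k<d$, and put $\Delta=\lambda_k-\lambda_{k+1}$.

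On $\mathrm{St}=\{U\in\mathbb R^{d\times k}:U^\top U=I\}$, the reconstruction error of client $i$ is $f_i(U)=\operatorname{tr}A_i-\operatorname{tr}U^\top A_iU$. Let $f=\operatorname{avg}_if_i$ and $f^*=\min_{\rm St}f$. The consensus problem and its augmented Lagrangian are
$$\min\ \sum_if_i(U_i)\quad\text{s.t.}\quad U_i=Z,\ U_i\in\mathrm{St},\tag{1}$$
$$\mathcal L=\sum_i\Big(f_i(U_i)+\langle Y_i,U_i-Z\rangle+\frac\rho2\|U_i-Z\|_F^2\Big).$$

We write $\|\cdot\|$ for the spectral norm and $\operatorname{sym}C=(C+C^\top)/2$. A nearest point of $\mathrm{St}$ to $X$ is denoted $\operatorname{pol}(X)$. It equals $X(X^\top X)^{-1/2}$ when $X$ has full rank. The tangent projection at $U$ is $\mathcal T_UX=X-U\operatorname{sym}(U^\top X)$, and $\operatorname{grad}$ is the projected gradient. Finally, $\operatorname{dist}$ is the sine of the largest principal angle between two column spaces.

### B. ADMM with Client Sub-Sampling

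**Algorithm 1.** Draw $\Omega\in\mathbb R^{d\times k}$ with independent $N(0,1)$ entries. In round $0$, all clients set $U_i^0=Z^0=\operatorname{pol}(\Omega)$ and $Y_i^0=2A_iU_i^0$. In round $t\ge1$:

1. The server sets $Z^t=\operatorname{avg}_i(U_i^{t-1}+Y_i^{t-1}/\rho)$. It maintains this average from the changes reported by active clients.
2. Each active client $i\in\mathcal S^t$ takes $U_i^t$ to minimize $f_i(U)+\langle Y_i^{t-1},U-Z^t\rangle+\frac\rho2\|U-Z^t\|_F^2$ over $\mathrm{St}$. Alternatively, it takes any positive number of projected gradient steps
$$U^{(0)}=\operatorname{pol}(Z^t),\qquad U^{(c+1)}=\operatorname{pol}\big(Z^t+(2A_iU^{(c)}-Y_i^{t-1})/\rho\big).\tag{2}$$
3. Each active client sets $Y_i^t=Y_i^{t-1}+\rho(U_i^t-Z^t)$. The other clients keep their variables.

Put $Q^t=\operatorname{pol}(Z^t)$. We measure progress by
$$P^t=\operatorname{avg}_i\big(\rho^2\|U_i^t-Z^t\|_F^2+\|\operatorname{grad}_{U_i}\mathcal L\|_F^2\big)+\|\operatorname{grad}f(Q^t)\|_F^2 .$$
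Up to normalization, the first two terms form the residual of [1], with gradients projected because $U_i$ is constrained. The last term strengthens the criterion.

*Remark 1.* The proofs in [1] use the same $Z$ in the primal and dual steps, and let $Z$ minimize $\mathcal L$, as in Algorithm 1 and [2]. The printed algorithm instead updates $Z$ between these steps, averaging over the sampled clients only.

That rule can fail for every $\rho$. Take $d=2$, $k=1$, exact local solves, and two alternating clients whose matrices have no common eigenvector. With one active client, the printed dual update gives $Y_i=0$. So eventually each new $Z$ is a proximal step on $f_1$ or $f_2$ from the previous $Z$. Consensus would force these steps to vanish. Any limit point would then be a common eigenvector, which is impossible.

## IV. Convergence Analysis

Fix a horizon $T\ge\tau$ and $\delta\in(0,1)$. We allow $T=\infty$ when $\Delta>0$.

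**Assumptions.**

- A1: $\|A_i\|\le L$ for all $i$.
- A2: In any $\tau$ consecutive rounds among $1,\dots,T$, each client is active at least once and at most $B$ times.
- A3: $\rho\ge\kappa^{c_0}L$, where $c_0$ is a sufficiently large absolute constant and
$$\kappa=\frac{2kB}{\delta}\log\big(edN\min\{T,L/\Delta\}\big).$$

*Remark 2.* With $B=\tau$, A2 is the participation assumption of [1]. Suppose instead that $s$ clients are sampled uniformly in each round and $T<\infty$. Chernoff and union bounds then give A2 with probability $1-\delta$, for $\tau=\lceil(N/s)\log(2NT/\delta)\rceil$ and $B$ of order $\log(2NT/\delta)$.

**Notation.** From now on, $x\lesssim y$ means $x\le\kappa^cy$ for an absolute constant $c$ independent of $c_0$. The symbol $O(y)$ denotes a term of norm $\lesssim y$. Put
$$\eta=\frac{2L}\rho,\quad\gamma=\frac{2\Delta}\rho,\quad\beta=\frac1{4\log(ed)},\quad H_i=\frac{2A_i}\rho,\quad H=\frac{2(A-\lambda_{k+1}I)}\rho .$$
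We choose $c_0$ last, so any quantity $\lesssim\eta^{1/6}$ is as small as needed.

By rotation invariance, assume $H=\operatorname{diag}(\mu_1,\dots,\mu_d)$ in decreasing order. Then $\mu_k=\gamma$, $\mu_{k+1}=0$ and $\mu_1-\mu_d\le\eta$. Let $V=[e_1,\dots,e_k]$, $\Pi=I-VV^\top$ and $\Lambda=V^\top HV$. Define $g(X)=HX-XX^\top HX$, so that $\operatorname{grad}f=-\rho g$ on $\mathrm{St}$.

Decay is measured by
$$\varphi(\theta)=\frac\eta{1+\eta\theta},\qquad\psi(\theta)=\varphi(\theta)e^{-\beta\gamma\theta}.$$
Note that $\eta/\gamma=L/\Delta$. For $1$-separated points $x_j\in[0,T]$, $0\le h\le T$ and $0\le\mu\le\eta$, we therefore have
$$\sum_j\psi(x_j)\lesssim1,\qquad(2+\log(1+\eta h))^2\lesssim e^{\beta\gamma h},\qquad\mu e^{-\mu h}\le2\varphi(h).\tag{3}$$
Comparing with $\min(x,y)$ and $\max(x,y)$ gives, for $x,y\ge0$,
$$e^{-\beta\gamma x}\varphi(y)\le\psi(x)+\psi(y),\qquad\varphi(x)\psi(y)\le2\varphi(x+y)\big(\psi(x)+\psi(y)\big).\tag{4}$$

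### A. Bound on the Effect of Sub-Sampling

Let $t(i)$ be the last round before $t$ in which client $i$ was active. Define the *effective time* by
$$\theta_0=0,\qquad\theta_t=1+\operatorname{avg}_i\theta_{t(i)}.$$

**Lemma 1.** *We have $0\le\theta_{t+1}-\theta_t\le1$, $\theta_{t+\tau}\ge\theta_t+1$ and $\theta_t\ge t/\tau$. If $s\le t\le s+\tau$, then $\theta_t-\theta_s\le5B$.*

*Proof.* For $t\ge1$, the lags $\ell_i=\theta_t-\theta_{t(i)}$ have mean one and, inductively, are non-negative. Hence $h=\theta_{t+1}-\theta_t=\frac1N\sum_{i\in\mathcal S^t}\ell_i$ lies in $[0,1]$. The lower bounds follow from $\theta_1=1$ and $(t+\tau)(i)\ge t$.

The next lags are $\ell_i\mathbf 1_{i\notin\mathcal S^t}+h$. So $v_t=\operatorname{avg}_i\ell_i^2$ satisfies
$$v_{t+1}\le v_t-\tfrac1N\textstyle\sum_{i\in\mathcal S^t}\ell_i^2+2h.$$
Let $D\le\tau$ be the supremum of $\theta_t-\theta_s$ over $1\le s\le t\le s+\tau$. Every lag is at most $D+1$, so $v_s\le D+1$. Sum the display over such a window, which contains at most $BN$ activations. Cauchy–Schwarz gives $D^2\le B(3D+1)$, so $D\le4B$. Allowing $s=0$ adds one. ∎

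Since $|(\log\psi)'|\le2\eta$, the value $\psi(\theta_t)$ changes by a factor at most $e^{20B\eta}\le2$ over $2\tau$ rounds. The same holds for $\varphi$. We use this without further comment.

**Lemma 2.** *Let $\|\cdot\|_\theta$ be norms that are non-increasing in $\theta$. Suppose that $D_t=F_t-\operatorname{avg}_iF_{t(i)}$ satisfies $\|D_t\|_{\theta_t}\le\varepsilon\psi(\theta_t)$ for $1\le t\le t_0$. Then $\|F_t-F_s\|_{\theta_t}\le440B^2\varepsilon\psi(\theta_t)$ whenever $0\le s<t\le\min(s+\tau,t_0)$.*

*Proof.* We use induction on $t$. For $s\ge1$, substitute the recursion into itself until all indices are below $s$. This gives
$$F_t=\sum_i\pi_iF_{s(i)}+\sum_{q=s}^tc_qD_q .$$
Here $\pi$ is a probability vector, $c_q\ge0$, $c=\sum_qc_q\ge1$ and $\pi_i\le c/N$. The same identity for the sequence $\theta_t$ shows that $c=\theta_t-\sum_i\pi_i\theta_{s(i)}\le10B$.

Thus $\sum_i\min(\pi_i,1/N)\ge1/(10B)$. Subtracting $F_s=\operatorname{avg}_iF_{s(i)}+D_s$ yields
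$$\|F_t-F_s\|_{\theta_t}\le\Big(1-\frac1{10B}\Big)\max_{i,j}\|F_{s(i)}-F_{s(j)}\|_{\theta_t}+22B\varepsilon\psi(\theta_t).$$
The induction closes because $(1-\frac1{10B})e^{20B\eta}\le1-\frac1{20B}$. For $s=0$, substitution gives $F_t-F_0=\sum_qc_qD_q$ with $\sum_qc_q=\theta_t\le5B$. ∎

### B. Bound on the Random Initialization

For $1\le m\le k$, define
$$M(\theta)=\Pi e^{\theta H},\quad r(\theta)=\|M(\theta)\|_F,\quad\sigma_m=\max\{e^{\theta\mu_m},r\},\quad b_m=\frac{e^{\theta\mu_m}}{\sigma_m},\quad a_m=\frac r{\sigma_m}.$$
Let $\Sigma(\theta)=\operatorname{diag}(\sigma_m)$. The number $b_m$ is the scale of the overlap with the $m$-th principal direction at time $\theta$.

The function $r$ is non-increasing and log-convex, with values in $[1,\sqrt d]$. Hence $b_m$ is non-decreasing and $a_m$ is non-increasing. Also $\max(a_m,b_m)=1$ and $b_1\ge\dots\ge b_k\ge1/r$. If $b_k(\theta)<1$, then $e^{\gamma\theta}<\sqrt d$, so
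$$b_k(\theta)<1\ \Longrightarrow\ e^{\beta\gamma\theta}\le2\ \text{ and }\ \varphi(\theta)\le2\psi(\theta).\tag{5}$$

We use the following symmetric contractions as *letters*, for integers $p\ge0$.

| Letter | Weight | Age |
|---|---|---|
| $H_i/\eta$ | $2$ | $0$ |
| $M(p/\eta)$ | $2+\log(1+p)$ | $p/\eta$ |
| $M'_p=(p+1)\eta^{-1}HM(p/\eta)$ | $2+\log(1+p)$ | $0$ |

A *word* $W$ is a finite, possibly empty, product of letters. Its weight $w(W)$ is the product of their weights, and its age $\alpha(W)$ is the sum of their ages. Note that $\Pi=M(0)$ is a letter.

Hölder's inequality for Schatten norms states that $\|\prod_jX_j\|_F\le\prod_j\|X_j\|_{S_{p_j}}$ when $\sum_j1/p_j=1/2$. Since $\|M(h)\|_{S_{2\alpha/h}}=r(\alpha)^{h/\alpha}$, it gives
$$\|W\Pi\|_F\le r(\alpha(W)).\tag{6}$$
For words of age zero, (6) is immediate.

**Lemma 3.** *With probability at least $1-\delta$, for all words $W$ and all $l\le d$,*
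$$\|\Omega^\top W\Omega-(\operatorname{tr}W)I\|\lesssim w(W)\|W\|_F,\quad\|e_l^\top W\Omega\|\lesssim w(W),\quad\|(V^\top\Omega)^{-1}\|\lesssim1.\tag{7}$$

*Proof.* Let $x$ be standard Gaussian and $u\ge1$. The Hanson–Wright inequality [15] gives $|x^\top Wx-\operatorname{tr}W|\le cu\|W\|_F$ except with probability $2e^{-u}$. Apply it to each entry of the first matrix, stacking two columns for off-diagonal entries. Apply the Gaussian tail bound to each entry of $W\Omega$. In both cases take $u=u_0w(W)$, where $u_0$ is a large constant times $\log(dN/\delta)$.

The weight of a word is at least the sum of the weights of its letters. Hence
$$\sum_We^{-u_0w(W)}\le e^{-u_0}+\sum_{\ell\ge1}\big((N+4)e^{-2u_0}\big)^\ell,$$
and the first two bounds hold with probability $1-\delta/2$. Each row of $(V^\top\Omega)^{-1}$ has norm distributed as $1/|N(0,1)|$. All these norms are at most $2k/\delta$ with probability $1-\delta/2$. ∎

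The event (7) does not involve the schedule. It is also invariant under $\Omega\mapsto\Omega O$ for orthogonal $O$. From here on we fix such an $\Omega$, and the argument is deterministic.

We now introduce two norms. For $C\in\mathbb R^{k\times k}$, let $J_m=e_me_m^\top$ and
$$\partial_mC=CJ_m-J_mC,\qquad[C]_\theta=\max_m\frac{\|\partial_mC\|}{b_m(\theta)},\qquad|C|_\theta=\|C\|+[C]_\theta .$$
Each $\partial_m$ obeys the product rule. So $|\cdot|_\theta$ is submultiplicative, and $[C^{-1}]_\theta\le\|C^{-1}\|^2[C]_\theta$. The norm is invariant under transposition. Diagonal matrices have $[C]_\theta=0$, and always $[C]_\theta\le2\|C\|/b_k\le2r(\theta)\|C\|$.

For $X\in\mathbb R^{d\times k}$, let $\|X\|_\theta$ be the infimum of the total cost of writing $X$ as a finite sum of atoms of two types:

- Type I: $W\Pi\Omega C/r(\alpha(W))$ with $\alpha(W)\le\theta$, at cost $w(W)|C|_\theta$.
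- Type II: $We_lc^\top$ with $l\le d$ and $c\in\mathbb R^k$, at cost $w(W)\max_m|c_m|/b_m(\theta)$.

Both norms are non-increasing in $\theta$.

**Lemma 4.** *The following hold.*

(a) *$\|X\|_F\lesssim\|X\|_\theta$, $|X_{lm}|\lesssim b_m\|X\|_\theta$, and $\|e_le_m^\top\|_\theta\le1/b_m$.*

(b) *$\|WX\|_\theta\le w(W)\|X\|_\theta$ if $\alpha(W)=0$. In particular, $H_i$ and $H$ act with norm at most $3\eta$. Also $\|XC\|_\theta\lesssim\|X\|_\theta|C|_\theta$.*

(c) *$|X^\top X'|_\theta\lesssim\|X\|_\theta\|X'\|_\theta$.*

(d) *The norm of $X$ built from $\Omega O$ is jointly continuous in $(O,X)$.*

(e) *Let $Q\in\mathrm{St}$, $\|Q\|_\theta\lesssim1$ and $\|E\|_\theta,\|E'\|_\theta\lesssim\sqrt\eta$. Then, in $\|\cdot\|_\theta$,*
$$\operatorname{pol}(Q+E)-\operatorname{pol}(Q+E')=\mathcal T_Q(E-E')+O\big((\|E\|_\theta+\|E'\|_\theta)\|E-E'\|_\theta\big).$$

*Proof.* For (a)–(c) it suffices to consider atoms. Write $\alpha=\alpha(W)$ and $\alpha'=\alpha(W')$.

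(a) The claims for type II are immediate. For type I, (6) and (7) give $\|W\Pi\Omega\|\lesssim w(W)r(\alpha)$. Every entry of the atom is $\lesssim w(W)\|C\|/r(\alpha)$, and $1/r(\alpha)\le1/r(\theta)\le b_m$.

(b) Only right multiplication of a type II atom needs checking. For $j\ne m$ we have $|C_{jm}|\le b_m[C]_\theta$. Hence $|(c^\top C)_m|\le kb_m|C|_\theta\max_j|c_j|/b_j$.

(c) For two type I atoms, consider
$$\Omega^\top\Pi W^\top W'\Pi\Omega\big/\big(r(\alpha)r(\alpha')\big).$$
By (6) and (7), it equals $sI$ with $|s|\le1$, plus a matrix of spectral norm $\lesssim w(W)w(W')/r(\theta)$. So its $|\cdot|_\theta$ norm is $\lesssim w(W)w(W')$. For atoms of different types, (7) shows that the product has spectral norm $\lesssim1/r(\theta)$ times the two costs. For two type II atoms, the product is a multiple of $cc'^\top$. Its $m$-th row and column are $\lesssim b_m$ times the two costs.

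(d) Replacing $O$ by $O'$ changes an atom of cost one by at most $\|\Omega\|_F\|O-O'\|$ in Frobenius norm. By (a), any remainder $X$ can be represented at cost at most $dk\|X\|_F$.

(e) Write $\operatorname{pol}(Q+E)=(Q+E)(I+S)^{-1/2}$ with $S=Q^\top E+E^\top Q+E^\top E$. By (c), $|S|_\theta\lesssim\|E\|_\theta$ is small. Expand the binomial series and subtract the one for $E'$. The same argument applies in the spectral norm. ∎

Define $\mathcal DX=HX-X\Lambda$.

**Lemma 5.** *Let $\theta\le\theta'=\theta+h\le T$ and $\mathcal PX=M(h)X\Sigma(\theta)\Sigma(\theta')^{-1}$. Then*
$$\|\mathcal PX\|_{\theta'}\lesssim e^{-2\beta\gamma h}\|X\|_\theta,\qquad\|\mathcal D\mathcal PX\|_{\theta'}\lesssim e^{-2\beta\gamma h}\varphi(h)\|X\|_\theta .$$

*Proof.* Fix a column $m$. Put $s=\sigma_m(\theta)/\sigma_m(\theta')$ and $w_h=2+\log(1+\eta h)$. Let $h'\ge0$ be a multiple of $1/\eta$ in $[(1-\beta)h-1/\eta,h]$. We claim that
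$$\|sM(h')XJ_m\|_{\theta'}\lesssim w_he^{-4\beta\mu_mh}\|X\|_\theta.\tag{8}$$

The new letter multiplies weights by at most $w_h$. Apart from this, the cost of a type II atom is multiplied by at most $sb_m(\theta)/b_m(\theta')=e^{-\mu_mh}$. For a type I atom of age $\alpha\le\theta$, log-convexity bounds the factor by
$$s\frac{r(\alpha+h')}{r(\alpha)}\le s\frac{r(\theta+h')}{r(\theta)}\le ed^{\beta/2}\,s\frac{r(\theta')}{r(\theta)}.$$
The last step uses $r(x)\le e\,r(x+1/\eta)$ and $r(\theta+(1-\beta)h)\le r(\theta)^\beta r(\theta')^{1-\beta}$.

Now $sr(\theta')/r(\theta)=a_m(\theta')/a_m(\theta)\le1$. This ratio is also at most $s\le\sqrt d\,e^{-\mu_mh}$. So it is at most $(\sqrt d\,e^{-\mu_mh})^{4\beta}$, which proves (8).

Let $q=\lfloor\eta h\rfloor$, $p=\lfloor\beta\eta h\rfloor$ and $x=h-q/\eta$. Then
$$M(h)=e^{xH}M(q/\eta),\qquad HM(h)=\frac\eta{p+1}e^{xH}M'_p\,M((q-p)/\eta).$$
By Lemma 4(b), $e^{xH}$ acts with norm at most $e^3$, and $M_p'$ with norm at most $w_h$. On column $m$, the operator $\mathcal D$ is $H-\mu_mI$. Both $\eta/(p+1)$ and $\mu_me^{-\beta\mu_mh}$ are $\lesssim\varphi(h)$. The result follows from (8) and $w_h^2\lesssim e^{\beta\gamma h}$, after summing over $m$. ∎

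### C. Bound for a Perturbed Power Flow

Sample a run every $\tau$ rounds. Put
$$\vartheta_n=\theta_{n\tau},\quad h_n=\vartheta_n-\vartheta_{n-1}\in[1,5B],\quad Q_n=Q^{n\tau},\quad\Sigma_n=\Sigma(\vartheta_n),\quad\psi_n=\psi(\vartheta_n).$$
Unless stated otherwise, $O(\cdot)$ for matrices refers to $\|\cdot\|_\theta$ or $|\cdot|_\theta$ at the current effective time. Bounds obtained at earlier times remain valid.

Define a rescaled basis by $X_0=\Omega/r(0)$ and
$$X_n=Q_nQ_n^\top e^{h_nH}X_{n-1}\Sigma_{n-1}\Sigma_n^{-1}.$$
Then $X_n=Q_n\Gamma_n$ with $\Gamma_n=Q_n^\top X_n$. Define two errors,
$$R_n=X_n-e^{h_nH}X_{n-1}\Sigma_{n-1}\Sigma_n^{-1},\qquad E_n=Q_n-Q_{n-1}-h_ng(Q_{n-1}).$$
Finally, let $G_n=e^{-\vartheta_n\Lambda}V^\top X_n\Sigma_n$, so that $G_0=V^\top\Omega$. Interpolate $G$ linearly to real indices $x\in[0,\lfloor T/\tau\rfloor]$.

Call the run *$(x,\varepsilon)$-regular* if $G_x$ is lower triangular and
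$$\|R_n\|_{\vartheta_n},\ \|E_n\|_{\vartheta_n}\le\varepsilon\psi_n\qquad(1\le n\le\lceil x\rceil).$$

**Lemma 6.** *Suppose that the run is $(x,\varepsilon)$-regular with $\varepsilon\le\sqrt\eta$. Then $G_x$ is invertible. For all integers $0\le n\le x$, the matrices $Q_n$ and $\Gamma_n$ are $O(1)$, and*
$$g(Q_n)=O(\psi_n),\qquad f(Q_n)-f^*\lesssim\rho\psi_n,\qquad\operatorname{dist}(Q_n,e^{\vartheta_nH}\Omega)\lesssim\varepsilon .$$

*Proof.* Write $\vartheta=\vartheta_n$.

*Step 1: the last $d-k$ rows.* Let $\mathcal P_j$ be the map of Lemma 5 from time $\vartheta_j$ to time $\vartheta$. Then
$$\Pi X_n=\mathcal P_0X_0+\sum_{j=1}^n\mathcal P_jR_j .$$
The matrix $\Pi X_0$ is an atom of cost one, and $VV^\top X_0=O(1)$ by (7) and Lemma 4(a). Lemma 5, (3) and (4) now give
$$\Pi X_n=O(e^{-\beta\gamma\vartheta}),\qquad\Pi\mathcal DX_n=O(\psi_n),\qquad\Pi X_n-\mathcal P_0X_0=O(\varepsilon).\tag{9}$$

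*Step 2: the first $k$ rows.* Put $\Xi_n=e^{\vartheta\Lambda}G_ne^{-\vartheta\Lambda}$, so that $V^\top X_n=\Xi_n\operatorname{diag}(b_m)$. Put $\xi_{j,lm}=(R_j)_{lm}/b_m(\vartheta_j)$. By Lemma 4(a), $|\xi_{j,lm}|\lesssim\varepsilon\psi_j$. Moreover,
$$(G_j-G_{j-1})_{lm}=e^{\vartheta_j(\mu_m-\mu_l)}\xi_{j,lm}.$$
For $l\ge m$ we sum forward from $0$. For $l<m$ we sum backward from $x$, where the entry vanishes. With $\nu=|\mu_l-\mu_m|$ and interpolation weights $c_j\in[0,1]$, we obtain
$$(\Xi_n)_{lm}=\begin{cases}e^{-\nu\vartheta}\Omega_{lm}+\sum_{1\le j\le n}e^{-\nu(\vartheta-\vartheta_j)}\xi_{j,lm},&l\ge m,\\[2pt]-\sum_{n<j\le\lceil x\rceil}c_je^{-\nu(\vartheta_j-\vartheta)}\xi_{j,lm},&l<m.\end{cases}\tag{10}$$
By (3) and (4), these entries are $\lesssim1$, and $\nu|(\Xi_n)_{lm}|\lesssim\varphi(\vartheta)$. Together with (9) and Lemma 4(a), this gives
$$X_n=O(1),\qquad VV^\top\mathcal DX_n=O(\varphi(\vartheta)),\qquad\mathcal DX_n=O(\varphi(\vartheta)).\tag{11}$$

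*Step 3: conditioning.* This step uses spectral norms. Let $\tilde\Omega$ be $\Omega$ with the strictly upper triangular part of $V^\top\Omega$ deleted. By (10) at $n=0$, $\|\Omega-\tilde\Omega\|\lesssim\varepsilon$. Hence $\|(V^\top\tilde\Omega)^{-1}\|\lesssim1$ and $|\Omega_{mm}|\gtrsim1$. The diagonal entries of $G_x$ are $\Omega_{mm}+O(\varepsilon)$, so $G_x$ is invertible.

Let $\bar\Xi=e^{\vartheta\Lambda}V^\top\tilde\Omega e^{-\vartheta\Lambda}$. This conjugation does not enlarge any entry of a lower triangular matrix. Therefore $\|\bar\Xi^{-1}\|\lesssim1$. By (10), $\Xi_n=\bar\Xi+O(\varepsilon)$, so $\|\Xi_n^{-1}\|\lesssim1$.

The matrix $\bar X=e^{\vartheta H}\tilde\Omega\Sigma_n^{-1}$ satisfies $X_n=\bar X+O(\varepsilon)$ and
$$V^\top\bar X=\bar\Xi\operatorname{diag}(b_m),\qquad\Pi\bar X=r(\vartheta)^{-1}M(\vartheta)\Omega\operatorname{diag}(a_m).$$
Take a large absolute constant $c'$. If $b_k\ge\kappa^{-c'}$, the first identity gives $\sigma_{\min}(\bar X)\gtrsim1$.

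Otherwise $r(\vartheta)>\kappa^{c'}$. Put $\vartheta'=\lfloor\eta\vartheta\rfloor/\eta$. The word $M(\vartheta')^2$ has weight $\lesssim1$ by (3) and (5). For unit vectors $u$, (7) gives
$$\|M(\vartheta)\Omega u\|^2\ge e^{-2}\big(r(\vartheta')^2-\kappa^cr(\vartheta')\big)\ge r(\vartheta)^2/(2e^2).$$
Since $\max(a_m,b_m)=1$, the two identities again give $\sigma_{\min}(\bar X)\gtrsim1$.

In both cases $\|\Gamma_n\|,\|\Gamma_n^{-1}\|\lesssim1$.

*Step 4: the change of basis.* We show that $[\Gamma_n]_\vartheta\lesssim1$. This is immediate if $b_k(\vartheta)=1$, so assume $b_k(\vartheta)<1$.

By (7), $\|\Omega^\top\Omega-dI\|\lesssim\sqrt d$. Hence $\|(\Omega^\top\Omega)^{1/2}-\sqrt dI\|\lesssim1$. Since $\Gamma_0=(\Omega^\top\Omega)^{1/2}/r(0)$, this gives $[\Gamma_0]_0\lesssim1$.

For $1\le j\le n$, we have $X_j=(e^{h_j\mathcal D}X_{j-1})D+R_j$, where $D=\operatorname{diag}(b_m(\vartheta_j)/b_m(\vartheta_{j-1}))\succeq I$. By (11) and (5), $X_{j-1}=X_jD^{-1}+O(\psi_j)$. Also $|(X_j^\top X_j)^{-1}|_{\vartheta_j}\lesssim1$, by Lemma 4(c) and Step 3. Consequently
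$$S=(X_j^\top X_j)^{-1}X_j^\top X_{j-1}\quad\text{satisfies}\quad[S]_{\vartheta_j}\lesssim\psi_j .$$

Because $g(Q_{j-1})^\top X_{j-1}=0$,
$$\Gamma_jS=Q_j^\top X_{j-1}=\Gamma_{j-1}+C,\qquad C=E_j^\top X_{j-1}=O(\varepsilon\psi_j).$$
Apply $\partial_m$, and write $\mathcal A_j=(\partial_m\Gamma_j)\Gamma_j^{-1}$. This gives
$$\mathcal A_j(I+C\Gamma_{j-1}^{-1})=\mathcal A_{j-1}+(\partial_mC-\Gamma_j\partial_mS)\Gamma_{j-1}^{-1}.$$
So $\|\mathcal A_j\|\le(1+O(\varepsilon\psi_j))\big(\|\mathcal A_{j-1}\|+O(b_m(\vartheta)\psi_j)\big)$. By (3), the product of the first factors is at most $2$, and $\|\mathcal A_n\|\lesssim b_m(\vartheta)$.

Thus $\Gamma_n$, $\Gamma_n^{-1}$ and $Q_n=X_n\Gamma_n^{-1}$ are $O(1)$ in the norms at time $\vartheta$.

*Step 5: gradient and objective.* Put $P^\perp=I-Q_nQ_n^\top$. Then
$$g(Q_n)=P^\perp(\mathcal DX_n)\Gamma_n^{-1},$$
$$\tfrac2\rho(f(Q_n)-f^*)=\operatorname{tr}\Lambda-\operatorname{tr}Q_n^\top HQ_n=-\operatorname{tr}(\Gamma_n^{-1}Q_n^\top\mathcal DX_n).$$
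If $b_k<1$, both are $O(\psi_n)$ by (11) and (5).

If $b_k=1$, then $|C|_\vartheta\le3\|C\|$ for every $C$, and $V^\top X_n=\Xi_n$. From $P^\perp X_n=0$ we get
$$P^\perp V=-P^\perp(\Pi X_n)\Xi_n^{-1}=O(e^{-\beta\gamma\vartheta}).$$
So (9) and (11) give $g(Q_n)=O(\psi_n)$. Also $\Lambda V^\top Q_n=V^\top g(Q_n)+V^\top Q_n(Q_n^\top HQ_n)$. The trace difference therefore equals $\operatorname{tr}(V^\top g(Q_n)\Gamma_n\Xi_n^{-1})$, which is $O(\psi_n)$.

*Step 6: tracking.* Let $\bar P$ project onto the orthogonal complement of the columns of $e^{\vartheta H}\Omega$. Then $\bar Pe^{\vartheta H}V=-\bar PM(\vartheta)\Omega(V^\top\Omega)^{-1}$, so
$$\bar P\bar X=\bar PM(\vartheta)\Omega(V^\top\Omega)^{-1}V^\top(\Omega-\tilde\Omega)\Sigma_n^{-1}.$$
The row bounds in (7) give $\|M(\vartheta)\Omega\|\lesssim r(\vartheta)$, and $\|\Sigma_n^{-1}\|\le1/r(\vartheta)$. Hence $\|\bar P\bar X\|\lesssim\varepsilon$. Step 3 then gives $\|\bar PQ_n\|\lesssim\varepsilon$. ∎

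### D. Bound on the Primal and Dual Variables

We next show that the errors made by ADMM are smaller than Lemma 6 requires.

**Lemma 7.** *Suppose that the run is $(x,\sqrt\eta)$-regular, and let $1\le t\le\min\{T,(\lfloor x\rfloor+1)\tau\}$. Put $\psi=\psi(\theta_t)$ and $j=\lfloor(t-1)/\tau\rfloor$. There are symmetric matrices $K^t,\Phi_i^t$ and matrices $\hat U_i^t\in\mathrm{St}$ such that*
$$Z^t=Q^t(I+K^t),\qquad Y_i^t/\rho=H_i\hat U_i^t+U_i^t\Phi_i^t.\tag{12}$$
*The matrices $g(Q^t)$, $Q^t-Q_j$, $U_i^t-Q^t$, $\hat U_i^t-Q^t$, $K^t$ and $\Phi_i^t-\Phi_i^{t-1}$ are all $O(\psi)$. If $t=n\tau$, then $E_n$ and $R_n$ are $O(\eta\psi_n)$.*

*Proof.* Put $g^s=g(Q^s)$, $C^s=\operatorname{avg}_iQ^{s\top}H_iQ^s$ and $\bar\Phi^s=\operatorname{avg}_i\Phi_i^s$. Define
$$F_s=Q^s-\sum_{q<s}(\theta_{q+1}-\theta_q)g^q .$$
In round $0$, (12) holds with $\hat U_i^0=Q^0$ and $K^0=\Phi_i^0=0$.

Set $\zeta=\eta^{2/3}$. We use induction on $t$. For all rounds $s<t$, assume (12) and the following bounds in the norms at time $\theta_s$:

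- (i) $\|F_s-F_{s'}\|_{\theta_s}\le\sqrt\eta\,\psi(\theta_s)$ for $s-\tau\le s'<s$.
- (ii) $\|U_i^s-Q^s\|_{\theta_s},\ \|\hat U_i^s-Q^s\|_{\theta_s}\le\sqrt\eta\,\psi(\theta_s)$ for active $i$.
- (iii) $|\Phi_i^s|_{\theta_s}\le\zeta$ for all $i$.

Every hidden constant below comes from Lemma 6 and (i)–(iii), so none grows with $t$.

*Step 1: motion within a window.* By Lemma 4, $g$ is $O(\eta)$-Lipschitz on sets of norm $O(1)$. At the start of each window, Lemma 6 gives $Q=O(1)$ and $g=O(\psi)$. Suppose that $g$ has so far stayed within $\psi$ of this starting value. Then (i) shows that the next $Q^s$ is within $O(\psi)$ of the start, so $g^s$ is within $O(\eta\psi)\le\psi$. The supposition therefore persists.

Hence, for $s-\tau\le s'<s$, we have $g^s=O(\psi)$, $g^s-g^{s'}=O(\eta\psi)$ and
$$Q^s=Q^{s'}+(\theta_s-\theta_{s'})g^{s'}+(F_s-F_{s'})+O(\eta\psi).\tag{13}$$
Since $Q^{s'\top}g^{s'}=0$, it follows that
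$$Q^{s'\top}Q^s=I+O(\sqrt\eta\,\psi).\tag{14}$$

*Step 2: the server update.* Write $Q=Q^{t-1}$ and $U_i=U_i^{t-1}$. By (12), (ii) and (iii),
$$Z^t=Q(I+\bar\Phi^{t-1}+C^{t-1})+g^{t-1}+\operatorname{avg}_i(U_i-Q)+O(\zeta\psi).$$
The first term has polar factor $Q$. For any $U,Q\in\mathrm{St}$,
$$\operatorname{sym}(Q^\top U)=I-\tfrac12(U-Q)^\top(U-Q).\tag{15}$$
So $\mathcal T_Q(U_i-Q)=U_i-Q+O(\psi^2)$. As $\psi\le\eta$, Lemma 4(e) gives
$$Q^t=\operatorname{avg}_iU_i+g^{t-1}+O(\zeta\psi).$$

Step 3 in round $t(i)$ gave $U_i=Q^{t(i)}+O(\zeta\psi)$, with equality if $t(i)=0$. The lags $\theta_t-\theta_{t(i)}$ have mean one. Therefore
$$F_t=\operatorname{avg}_iF_{t(i)}+O(\zeta\psi).$$
Lemma 2 yields $F_t-F_s=O(\zeta\psi)$ for $t-\tau\le s<t$. This proves (i), and hence Step 1, for round $t$.

Now expand $K^t=\operatorname{sym}(Q^{t\top}Z^t)-I$ using (12). By (14) and (ii), $Q^{t\top}U_i=I+O(\sqrt\eta\,\psi)$. By (15), its symmetric part is $I+O(\psi^2)$. Since $\zeta\sqrt\eta\le\eta$,
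$$K^t=\bar\Phi^{t-1}+C^t+O(\eta\psi)=O(\zeta).\tag{16}$$

*Step 3: the client update.* Let an active client have old variables $U,\hat U,\Phi$. The argument of $\operatorname{pol}$ in (2) is
$$Q^t(I+K^t-\Phi)+(Q^t-U)\Phi+H_i(U^{(c)}-\hat U).\tag{17}$$
If $\|U^{(c)}-Q^t\|_{\theta_t}\le\psi$, Lemma 4(e) gives $U^{(c+1)}-Q^t=O(\zeta\psi)$. So this bound holds for all inner iterates.

The bound also covers exact minimization. On $\mathrm{St}$, the local objective divided by $\rho$ equals, up to a constant, the concave function
$$X\mapsto-\langle Z^t-Y_i^{t-1}/\rho,X\rangle-\tfrac12\operatorname{tr}X^\top H_iX.$$
The map (2) returns the unique minimizer over $\mathrm{St}$ of its linearization at $U^{(c)}$. So every exact minimizer is a fixed point of (2). This map is $O(\eta)$-Lipschitz on $\mathrm{St}$ in the spectral norm, so the inner iterates converge to that minimizer.

Let $U^+$ be the output. Let $\hat U^+$ be the preceding inner iterate, or $U^+$ itself for an exact solve. We have proved (ii). At $U^{(c)}=\hat U^+$, write the polar decomposition of (17) as $U^+(I-\Phi^+)$. The dual update then gives (12), and
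$$U^+(I-\Phi^+)=Q^t(I+K^t)-U\Phi+H_i(\hat U^+-\hat U).$$
Multiply by $U^{+\top}$, symmetrize, and use (14) and (15). We obtain
$$\Phi^+=\Phi-K^t+O(\eta\psi).\tag{18}$$

*Step 4: the multipliers.* Put $p_s=|\mathcal S^s|/N$. By (16) and (18), for rounds $s\le t$ in a window $j\tau<s\le(j+1)\tau$,
$$\bar\Phi^s+C^{j\tau}=(1-p_s)(\bar\Phi^{s-1}+C^{j\tau})+p_s\,O(\eta\psi_j).$$
Over a full window, $\sum_sp_s\ge1$. So $z_j=|\bar\Phi^{j\tau}+C^{j\tau}|_{\vartheta_j}$ satisfies
$$z_0\lesssim\eta,\qquad z_{j+1}\le z_j/e+O(\eta\psi_j).$$
It follows that $z_j$ is $O(\eta e^{-j}+\eta\psi_j)$. The same bound holds for $K^s$ and $\Phi_i^s-\Phi_i^{s-1}$ throughout window $j$. This bound is $O(\psi_j)$, because $\psi_j\ge\eta e^{-10B\eta j}$.

Each client is active at most $B$ times per window. Summing its increments and using (3) gives $\Phi_i^t=O(\eta)$. This proves (iii) and closes the induction.

*Step 5: the errors.* We now know (iii) with $\zeta=\kappa^c\eta$. Repeating Step 3 and then Step 2 with this value gives $F_t-F_s=O(\eta\psi)$. By (13), $E_n=O(\eta\psi_n)$.

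Let $Q=Q_{n-1}$ and $C=Q^\top HQ$. The operator $X\mapsto HX-XC$ has norm $O(\eta)$ and maps $Q$ to $g(Q)$. Its exponential series gives
$$e^{h_nH}Qe^{-h_nC}=Q+h_ng(Q)+O(\eta\psi_n)=Q_n+O(\eta\psi_n).$$
Hence $R_n=-(I-Q_nQ_n^\top)e^{h_nH}Q\,\Gamma_{n-1}\Sigma_{n-1}\Sigma_n^{-1}=O(\eta\psi_n)$. ∎

### E. Convergence to the Global Optimum

**Theorem 1.** *There are absolute constants $c_1$ and $c_0\ge c_1+10$ with the following property. Suppose that A1 and A3 hold. With probability at least $1-\delta$ over $\Omega$, every run of Algorithm 1 that satisfies A2 obeys, for all $1\le t\le T$,*
$$\max\big\{\sqrt{P^t},\ f(Q^t)-f^*\big\}\le\kappa^{c_1}\,\frac{\rho\tau}t\,\exp\Big(-\frac{\Delta\,t}{2\rho\tau\log(ed)}\Big),\tag{19}$$
$$\operatorname{dist}\big(Z^t,\ e^{2\theta_tA/\rho}\Omega\big)\le\kappa^{c_1}L/\rho.\tag{20}$$
*The active sets and the numbers of local steps may depend on $\Omega$ and on the iterates. If $\Delta>0$ and $T=\infty$, then $(\{U_i^t\},Z^t,\{Y_i^t\})$ converges to a KKT point of (1), and $\lim Z^t$ is a global minimizer of $f$.*

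*Proof.* Fix $\Omega$ satisfying (7), a run, and an integer $n_*\le T/\tau$. Multiplying every iterate on the right by an orthogonal $O$ gives a run started from $\Omega O$. This replaces $G_x$ by $G_xO$ and leaves the conclusions unchanged.

Let $\mathcal I$ be the set of $x\in[0,n_*]$ for which some such rotated run is $(x,\sqrt\eta)$-regular. We check three properties.

First, $0\in\mathcal I$, by an LQ factorization of $V^\top\Omega$.

Second, $\mathcal I$ is closed under increasing limits. If $x_j\uparrow x$, then eventually $\lceil x_j\rceil=\lceil x\rceil$. Take a convergent subsequence of the rotations and apply Lemma 4(d).

Third, let $x\in\mathcal I$ with $x<n_*$, and consider the corresponding rotated run. By Lemma 7, its errors are $O(\eta\psi_n)\le\frac12\sqrt\eta\,\psi_n$ for $n\le\lfloor x\rfloor+1$. By Lemma 6, $G_x$ is invertible and lower triangular. The LQ factorization is continuous there. So for $x'$ slightly larger than $x$, some $O$ close to $I$ makes $G_{x'}O$ lower triangular. Lemma 4(d) then shows that $x'\in\mathcal I$.

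Hence $n_*\in\mathcal I$. By Lemma 7, the rotated run is in fact $(n_*,\kappa^c\eta)$-regular. Take $n_*=\lfloor T/\tau\rfloor$, or $n_*$ arbitrarily large if $T=\infty$. Lemmas 6 and 7 then apply in every round, with uniform constants.

Since $U_i\Phi_i$ is normal to $\mathrm{St}$ at $U_i$, (12) gives
$$\operatorname{grad}_{U_i}\mathcal L=\rho\,\mathcal T_{U_i}\big(H_i(\hat U_i-U_i)+U_i-Z\big).$$
Lemmas 7 and 4(a) therefore give $\sqrt{P^t}\lesssim\rho\psi(\theta_t)$. The same bound holds for $f(Q^t)-f^*$, by Lemma 6 and $Q^t-Q_j=O(\psi(\theta_t))$. Now (19) follows from
$$\psi(\theta)\le\theta^{-1}e^{-\beta\gamma\theta},\qquad\theta_t\ge t/\tau .$$
Lemma 6 gives (20) at multiples of $\tau$. Within a window, both subspaces move by $O(\eta)$.

Finally, let $T=\infty$. Since $\sum_n\psi_n<\infty$, Lemma 7 shows that $Q^t$ and $\Phi_i^t$ converge. It also shows that $Z^t$, $U_i^t$ and $\hat U_i^t$ share the limit $Z^*$ of $Q^t$. By (12), $Y_i^t\to Y_i^*=2A_iZ^*+\rho Z^*\Phi_i^*$ with $\Phi_i^*$ symmetric. The server update gives $\sum_iY_i^*=0$. These are the KKT conditions, and $f(Z^*)=f^*$ by (19). ∎

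*Remark 3.* Randomness enters only through (7). Any start $Z^0\in\mathrm{St}$ with $V^\top Z^0$ invertible satisfies (7) for $\Omega=\sqrt dZ^0$, once $\kappa$ is multiplied by $d\|(V^\top Z^0)^{-1}\|$. Theorem 1 then holds deterministically with this larger $\kappa$.

### F. Convergence Rates and Their Tightness

**Corollary 1.** *Take $\rho=\kappa^{c_0}L$. On the event of Theorem 1, $P^t\le\epsilon$ and $f(Q^t)-f^*\le\sqrt\epsilon$ in every round $t\le T$ with*
$$t\ge\kappa^{c_2}\,\tau L\,\min\big\{\epsilon^{-1/2},\ \Delta^{-1}\log(2+L^2/\epsilon)\big\},$$
*where $c_2$ is an absolute constant.*

*Proof.* For the first term, drop the exponential in (19). For the second, $\Delta\le L$ implies $t\ge\tau$, so the factor before the exponential is at most $\kappa^{c_0+c_1}L$. ∎

Under uniform sampling of $s$ clients, Remark 2 turns the gap-free bound into $\tilde O((N/s)L/\sqrt\epsilon)$ rounds. The next result shows that this power of $\epsilon$ is exact for Algorithm 1.

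**Theorem 2.** *Let $d=2$, $k=1$, $\delta=1/4$ and $\rho\tau/L\le T<\infty$. Give every client the matrix $A_i=\operatorname{diag}(L,L-\Delta)$ with $\Delta=\rho\tau/(20BT)$. Suppose that A3 holds. With probability at least $1/2$, every run satisfying A2 has*
$$\min_{1\le t\le T}\ \min\big\{\sqrt{P^t},\ f(Q^t)-f^*\big\}\ge\frac{\rho\tau}{8000\,BT}.$$

*Proof.* With probability $3/4$, the vector $\Omega$ makes an angle at least $\pi/16$ with both axes. Intersect this event with that of Theorem 1.

By Lemma 1, $\theta_T\le10BT/\tau$, so $2\theta_t\Delta/\rho\le1$. The power flow thus changes the ratio of the two coordinates by a factor at most $e$. The right side of (20) is at most $2^{-10}$. Hence both coordinates $q_1,q_2$ of $Q^t$ have modulus at least $1/20$.

It remains to note that $f(Q^t)-f^*=\Delta q_2^2$ and $\|\operatorname{grad}f(Q^t)\|=2\Delta|q_1q_2|$. ∎

## V. Conclusion

From a Gaussian start, consensus ADMM for federated PCA follows the centralized power flow under every admissible schedule. As a result, its squared residual decays as $\tilde O(1/t^2)$ and its excess reconstruction error as $\tilde O(1/t)$, with no eigengap. Both exponents are exact for the method. We do not know whether they persist when $\rho$ is only a constant multiple of $L$, or whether they extend to the Euclidean variant FedPE of [1].
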